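# Unbounded replica symmetry breaking in the XY gauge glass on a random cubic graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the XY model on a random 3-regular graph in which a fraction $\Delta$ of the bonds carries a uniform random phase. Lupo and Ricci-Tersenghi found numerically that its replica symmetric solution is unstable at zero temperature for every $\Delta>0$. They expected full replica symmetry breaking (RSB) at strong disorder. We prove that the number of RSB steps cannot stay bounded as $T\to0$, however weak the disorder. For every $\Delta>0$ and every $k$, there is a temperature below which no Mézard–Parisi solution with $k$ steps is exact: with high probability, the sample has no configurations with the local replica statistics that the solution predicts. At each such temperature the same holds for the $q$-state clock model with $q$ large. The threshold depends on $k$, so we do not establish infinitely many steps at a fixed temperature.

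## I. Introduction

On sparse graphs the cavity equations are usually solved at the replica symmetric (RS) level or with one step of RSB [1]. Whether such a truncation is exact is a basic question about any given model.

For the XY model on random 3-regular graphs, Lupo and Ricci-Tersenghi [2] observed that the RS solution appears to be unstable at $T=0$ for arbitrarily weak disorder. They also computed 1RSB solutions of clock models with bimodal couplings, and regarded them as approximations to a full RSB solution. An instability of the RS solution does not say how many steps are needed. One might expect few steps to suffice in an almost pure ferromagnet. We show that, for the gauge glass, no bounded number does.

For the Sherrington–Kirkpatrick model, Auffinger, Chen and Zeng [3] proved that the number of steps diverges as $T\to0$, using the Parisi formula. For diluted models there are decompositions into Bethe states [4], and results on the Mézard–Parisi ansatz and formula for classes of Ising models [5,6]. These do not determine the number of steps here. Our proof uses no variational formula. We ask instead which processes on the tree can occur on a random regular graph, a viewpoint due to Backhausz and Szegedy [7]. Shriver [8] used it to exclude Markov chains beyond the Kesten–Stigum bound.

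The proof compares two facts about low-energy excitations.

1. If the number of steps is bounded, some pair of replicas differs appreciably only on a small fraction of the spins. Small sets in a random graph are almost forests, so the difference must die out along some branches.
2. The zero-temperature cavity equations do not allow a difference to die out along any branch.

The physical picture behind the second fact combines Villain's two-level systems [9] with the Efros–Shklovskii stability argument [10]. Spin waves decay so slowly that any displacement triggers further rearrangements. We also use the non-crossing property of Aubry theory [11] and a counting argument of Burton–Keane type [12].

Section II defines the model and Sec. III states the theorem. Section IV takes the low-temperature limit of the cavity equations. Sections V and VI prove the second and the first fact, respectively. The Appendix contains two estimates on random samples.

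## II. The model

### A. XY gauge glass

On a uniformly random 3-regular graph with $N$ vertices, let
$$
\mathcal H=-\sum_{\langle uv\rangle}\cos\varphi_{uv},\qquad \varphi_{uv}=\theta_u-\theta_v-\omega_{uv},
$$
with $\omega_{vu}=-\omega_{uv}$. Each edge is independently *free* with probability $\Delta\in(0,1]$, and its phase is then uniform. The other edges have $\omega=0$. The disorder consists of the phases and of the set of free edges. In the clock model, angles and phases are multiples of $2\pi/q$.

We call $J_{uv}=\sin\varphi_{uv}$ the current. We write $\|t\|$ for the distance from $t$ to $2\pi\mathbb Z$, $\partial_e=\partial/\partial\omega_e$, and $\beta=1/T$. Positive constants $c,C$ may change from line to line.

### B. Random graphs

The following properties hold with high probability.

- **(G1)** There are $o(N)$ cycles of any fixed length.
- **(G2)** The spectral gap is bounded below [13].
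- **(G3)** For each fixed small $\alpha$, every set of $s\le\alpha N$ vertices spans at most $(1+C/\ln(1/\alpha))s$ edges.
- **(G4)** Every configuration satisfies $\sum_e\|\varphi_e\|\ge c(\Delta)N$.

The last two are proved in the Appendix.

## III. Cavity method with replica symmetry breaking

### A. The equations

Let $B_R$ be the ball of radius $R$ around the root $o$ of the 3-regular tree. A *solution with $r$ steps* consists of Parisi parameters $0\le x_1\le\dots\le x_r\le1$ and a population of cavity fields. The population is a measurable map
$$(\xi^0,\dots,\xi^r)\in[0,1]^{r+1}\longmapsto h$$
into the 2-Lipschitz functions on the circle bounded by $2\pi$. This class contains $T$ times the logarithm of every cavity marginal, written as a density with respect to the uniform law.

Each boundary vertex receives independent uniform variables $\xi_v^j$, and hence a field $h_v$. We group the variables into levels. Level 0 contains the disorder in $B_R$ and all the $\xi_v^0$. Level $j\le r$ contains all the $\xi_v^j$. Level $r+1$ contains the angles, with uniform reference law.

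Put $y_0=0$, $y_j=\beta x_j$ and $y_{r+1}=\beta$, and define
$$
X_{r+1}=\sum_e\cos\varphi_e+\sum_{v\in\partial B_R}h_v(\theta_v),\qquad
X_{j-1}=\frac1{y_j}\ln\mathbb E_j\,e^{y_jX_j}. \tag{1}
$$
Here $\mathbb E_j$ averages over level $j$, and $y_j=0$ means a plain average.

A replica is sampled by drawing level 0 from its own law, and then each level $j$ with density $e^{y_j(X_j-X_{j-1})}$. This is the usual Mézard–Parisi reweighting. For $0\le j\le r$, let $\Lambda_j$ be the law of the disorder and of the angles of three replicas that share the levels up to $j$ and continue independently.

We do not require the population to be a fixed point.

### B. Validity of the ansatz

Three configurations on a sample have an empirical law: that of the disorder and the angles in the $R$-ball around a uniform vertex, with the branches ordered at random.

**Definition.** A solution is *realizable* if, for every $j$ and every weak neighborhood of $\Lambda_j$, the probability that the sample has three configurations with empirical law in that neighborhood does not tend to zero as $N\to\infty$.

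This is a minimal requirement for exactness. In the Mézard–Parisi description with $0<x_1<\dots<x_r<1$, three Gibbs replicas split at level $j$ with positive probability. Their empirical law is then $\Lambda_j$, up to a global rotation of each replica.

**Theorem.** *For every $\Delta\in(0,1]$, $k\ge0$ and $Y>0$ there is $T_0>0$ with the following property. If $T<T_0$ and $R\ge1/T$, every realizable solution of the XY gauge glass on the random 3-regular graph has more than $k$ Parisi parameters larger than $YT$.*

In particular, no solution with at most $k$ steps is exact below $T_0$. The usual zero-temperature scaling $x_j=y_jT$ with bounded $y_j$ is excluded for any number of steps.

**Corollary.** *Fix $T<T_0$ and $R\ge1/T$. For all large $q$, no solution of the $q$-state clock gauge glass with at most $k$ steps is realizable.*

*Proof.* Otherwise take realizable solutions with $q\to\infty$. A population is an iterated probability measure on a compact set of fields. Along a subsequence, the populations and the parameters therefore converge. By induction on the levels in (1), so do the laws $\Lambda_j$. Rounding the phases couples XY and clock samples to within $\pi/q$. The limit is thus a realizable XY solution, contrary to the theorem. ∎

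Realizability has three immediate consequences. By (G1), the law seen from any vertex of fixed depth agrees with the law seen from $o$, and the law of an edge is invariant under reversal. By (G2), for a continuous function $g$ of the three angles at a vertex,
$$
\operatorname{Var}g(o)\le C\,\mathbb E|g(o)-g(o')|^2, \tag{2}
$$
where $o'$ is a neighbor of $o$. By (G4),
$$
\mathbb E\|\varphi_e\|\ge c \quad\text{at every depth.} \tag{3}
$$

## IV. The low-temperature limit

Suppose that the theorem fails along a sequence $T\to0$. We pass to subsequences freely. There is then an index $l=l(T)$ such that
$$
y_l\le C,\qquad y_{l+1}\to\infty,\qquad r-l\le k .
$$
We call the levels up to $l$ *slow*, and write $\langle\cdot\rangle$ for the conditional average over the others.

The density of the levels up to $j$ is
$$
W_j=\exp\Big(y_jX_j-\sum_{i<j}(y_{i+1}-y_i)X_i\Big). \tag{4}
$$
Hence $\ln W_j$ is $2y_j$-Lipschitz in each phase. It changes by at most $2y_j$ when a bond is deleted.

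### A. Thermal estimates

**Lemma 1.** *At depth at most $R/2$,*
$$
\mathbb P(\|\varphi_e\|>1.3)\le Ce^{-c\beta},\qquad
\mathbb P\Big(\Big|\sum_wJ_{vw}\Big|>t\Big)\le2e^{-\beta t^2/6}.
$$

*Proof.* Given the levels up to $r$, a replica has a Gibbs law. On the second event, shifting $\theta_v$ by $\pm t/3$ lowers the energy by at least $t^2/6$. This gives the second bound.

For the first, consider an energy minimizer in the radius-8 neighborhood of $e$, with any boundary condition. Rotate the vertices at distance $d<8$ from the two ends of $e$ by $\pm2^{-d}t/2$, with opposite signs on the two sides. The first variation vanishes and $\cos''\ge-1$, so
$$
\cos(\varphi_e+t)-\cos\varphi_e+t\sin\varphi_e\le(1+2^{-7})t^2/4 .
$$
For $1.3\le\varphi_e<\pi$ this fails at $t=2(\pi-\varphi_e)$. For $\varphi_e=\pi$ it fails at small $t$. Thus minimizers have $\|\varphi_e\|<1.3$. By compactness, violating this costs an energy bounded below, and the bound follows. ∎

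This is where degree three is essential. It confines the bond angles to a range where the cosine is concave.

### B. A sum rule

Define a measure of total mass $\beta$ by
$$
\Pi=\sum_{j=l}^r w_j\Lambda_j,\qquad w_l=y_{l+1},\qquad w_j=y_{j+1}-y_j\quad(j>l).
$$
Write $\delta\Phi=\Phi(\theta)-\Phi(\theta')$ for the difference between the first two replicas.

**Lemma 2.** *For smooth $\Phi$,*
$$
\partial_e\langle\Phi\rangle=\langle\partial_e\Phi\rangle+\tfrac12\Pi[\delta\Phi\,\delta J_e\mid\text{slow}]. \tag{5}
$$
*If $\psi\ge0$ depends on the slow variables but not on the value of $\omega_e$, then*
$$
\Pi[\psi\,\mathbf 1_{e\text{ free}}(\delta J_e)^2]\le C\,\mathbb E\psi . \tag{6}
$$

*Proof.* Let $\Phi_i$ and $m_i=\partial_eX_i$ be the conditional means of $\Phi$ and $J_e$ given the levels up to $i$. Differentiating the sampling densities contributes
$$\sum_{i>l}y_i\big\langle(\Phi_i-\Phi_{i-1})(m_i-m_{i-1})\big\rangle .$$
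The conditional value of $\frac12\Lambda_j[\delta\Phi\,\delta J_e]$ is the sum of these covariances over $i>j$. Since $\sum_{j<i}w_j=y_i$, we obtain (5).

Now take $\Phi=J_e$ and integrate over a period of $\omega_e$. This gives $\int\Pi[(\delta J_e)^2\mid\text{slow}]\,d\omega_e\le4\pi$. As $W_l$ varies by a bounded factor with $\omega_e$, (6) follows. ∎

### C. Effective fields

Fix a depth $s$ and integrate out the deeper angles. This preserves the form (1), with independent 2-Lipschitz fields at depth $s$.

For a fixed configuration $\theta$ on $B_s$, put $Y_r(\theta)=X_{r+1}$. Define $Y_j(\theta)$ for $j<r$ by the recursion (1), holding $\theta$ fixed. By independence,
$$
Y_l(\theta)=\sum_{e\in B_s}\cos\varphi_e+\sum_{v\in\partial B_s}H_v(\theta_v),
$$
where $H_v$ depends only on the slow variables below $v$.

**Lemma 3.** *Fix $\eta>0$, and call a replica bad if $Y_l(\theta)<\max Y_l-\eta$. The probability of being bad tends to zero. Moreover, for $e\in B_s$,*
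$$
\Pi[\mathbf 1_{e\text{ free}}(\delta J_e)^2;\ \theta\text{ or }\theta'\text{ bad}]\to0. \tag{7}
$$

*Proof.* Let $Z_j=X_j-Y_j(\theta)$. Lipschitz continuity gives $Z_r\ge-o(1)$ uniformly, and the recursion preserves this bound. Put $\eta'=\eta/(k+2)$. A bad replica has either $Z_r>\eta'$, or $Z_{j-1}-Z_j>\eta'$ for some $l<j\le r$.

The first event has probability at most $e^{-\beta\eta'}$, because $\mathbb Ee^{\beta Z_r}=1$. It is negligible under $\Pi$.

For the second, let $\chi_j$ be a Lipschitz cutoff of $\max_\theta(Z_{j-1}-Z_j)$, equal to 0 below $\eta'/2$ and to 1 above $\eta'$. For fixed $\theta$, the variable $e^{y_j(Z_{j-1}-Z_j)}$ has mean one under the sampling of level $j$. Markov's inequality on a finite net of configurations gives
$$\mathbb P(\chi_j>0)\le C_{s,\eta}\,e^{-y_j\eta'/4}.$$
The terms of $\Pi$ with index below $j$ have total mass $y_j$, so they contribute $o(1)$. By the computation in Lemma 2, the other terms contribute at most
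$$2\,\mathbb E[\mathbf 1_{e\text{ free}}\,\chi_j(\partial_e^2X_j+1)].$$
Integrate by parts in $\omega_e$, using (4) and $|\partial_eX_j|\le1$. The result is at most $C_\eta(1+y_j)\mathbb P(\chi_j>0)$, which tends to zero. ∎

From now on $s\to\infty$ and $\eta\to0$, slowly enough that Lemma 3 still holds for every fixed edge.

### D. Cavity equations at zero temperature

Let $U$ equal $\cos$ on $[-1.4,1.4]$. Continue it to a $C^2$ function on $\mathbb R$ with constant second derivative outside this interval. Then $U\le\cos$, the function $U''$ is 1-Lipschitz, and
$$-1\le U''\le-c_*,\qquad c_*=\cos1.4 .$$
Starting from $h_v=H_v$ at depth $s$, define fields modulo constants by
$$
\hat h_e(a)=\max_{b\in\mathbb R}\,[h_v(b)+U(a-b-\omega_e)],\qquad
h_u=\sum_{e=(u,v)}\hat h_e, \tag{8}
$$
where $v$ runs over the children of $u$. These fields are periodic and uniformly Lipschitz. They satisfy $\hat h_e''\ge-1$, and $h_v''\ge-2$ for $v\ne o$.

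A configuration is *optimal below $e$* if it attains the maximum in (8) on $e$ and on every edge below it. For such configurations the current is $J=-U'(\varphi)$.

By compactness, the disorder and the fields converge to a law $\mathbf P$ on the infinite tree. By Lemmas 1 and 3, limiting replicas are optimal below every edge, and $\theta_o$ maximizes $h_o$.

Consider a finite subtree containing $o$, in which each vertex has all or none of its children. Take as coordinates the disorder on its edges and, for each leaf, all the data hanging from that leaf, including its field. Given the other coordinates, the following hold.

- **(P1)** The law of the data at a leaf is within a factor $C$ of a law depending only on the depth.
- **(P2)** The law of the disorder on an edge is within a factor $C$ of its original law. If the edge is free, the logarithm of the density of its phase is $C$-Lipschitz.

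Both follow from (4) with $j=l$, since deleting the bond above a leaf factorizes $W_l$. They are inequalities between measures, so they pass to the limit.

## V. Differences between optimal configurations cannot die out

### A. Order and comparison

**Lemma 4.** *Consider optimal configurations with parent angles $a<a'<a+2\pi$. They can be lifted so that their difference satisfies $0<D<2\pi$ everywhere. With equal parent angles, they either coincide or are strictly ordered, with $|D|<2\pi$. At any vertex $v$ below the parent, and for each neighbor $w$,*
$$|D_w|\le C|D_v|. \tag{9}$$

*Proof.* Strict concavity of $U$ makes the maximizer $b$ in (8) monotone in $a$. A function with second derivative bounded below is differentiable at such a maximizer. Hence $h_v'(b)=U'(a-b-\omega_e)$, so $b$ determines $a$.

Both fields that sum to $h_v$ are also differentiable at $b$. Thus $b$ determines the angles of the children. Induction and periodicity give the ordering.

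Conservation of current makes $D$ harmonic for secant conductances in $[c_*,1]$. As $D$ has one sign, (9) follows. ∎

The next lemma replaces secant conductances by those of a single configuration.

**Lemma 5.** *Let $D$ be the difference of two ordered optimal configurations, with $|D|\le2\pi$. Put $c_{vw}=-U''(\varphi_{vw})$, evaluated in either one. For $F(t)=1-e^{-4t/c_*^2}$,*
$$
\sum_wc_{vw}\big[F(|D_w|)-F(|D_v|)\big]\le-c\sum_w(D_w-D_v)^2. \tag{10}
$$

*Proof.* Put $t_w=|D_w|-|D_v|$. Conservation of current reads $\sum_w\sigma_w(t_w)=0$, where
$$|\sigma_w(t)-c_{vw}t|\le t^2/2,\qquad \sigma_w(t)/t\ge c_* .$$
With $K=4/c_*^2$, it suffices to prove that
$$c_{vw}(1-e^{-Kt})/K\le\sigma_w(t)-ct^2\qquad\text{for }|t|\le2\pi .$$
For $t<0$, use $(1-e^{-Kt})/K\le t-Kt^2/2$. For $t>0$, use $(1-e^{-Kt})/K\le t/(1+Kt/2)$ and $\sigma_w(t)\ge c_{vw}t/(1+Kt/4)$. ∎

### B. Nearly flat fields

**Lemma 6.** *For each $\epsilon>0$, the probability $\mathbf P(\operatorname{osc}h_v<\epsilon)$ is bounded below uniformly in $v\ne o$.*

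*Proof.* Consider $d$ generations below $v$. Suppose that the $2^d$ bottom fields are equal, and that sibling edges at height $i$ have phases $0$ and $2\pi/2^i$. Each step of (8) then halves the period, so $\operatorname{osc}h_v\le C2^{-d}$.

The fields lie in a compact set. Under any law, some ball of a prescribed small radius therefore has probability bounded below. By (P1) and (P2), an arbitrarily good approximation of this arrangement has probability bounded below. Continuity of (8) concludes the proof. ∎

### C. The main estimate

**Proposition 7.** *The following holds $\mathbf P$-almost surely, for every edge $e_0=(u_0,v_0)$. If two configurations are optimal below $e_0$ and differ at $u_0$, then $\sum_v\|\theta_v-\theta'_v\|^2=\infty$, the sum being over the subtree.*

*Proof.* Suppose that the sum is finite. Apply (9) to $D$ and to $2\pi-D$. One of them is then square summable on a smaller subtree. It thus suffices to fix $e_0$ and $\eta>0$, and to exclude the event $\mathcal E$ that optimal configurations with some parent angles $a_0$ and $a_0+\eta$ have a square summable difference.

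*Step 1: concavity.* On $\mathcal E$, optimal configurations started between these two, from any vertex, stay between them. Their differences are therefore square summable. Summation by parts below an edge $f=(u,v)$ gives
$$
D_u\,\delta J_f\ge c_*\sum(\nabla D)^2\ge s_0D_u^2,
$$
with an absolute constant $s_0\in(0,1]$. The last inequality expresses the transience of the binary tree.

Hence the optimal configuration is unique for parent angles in $(a_0,a_0+\eta)$. Also $h_v''\le-s_0$ on the interval between the two extreme values of $\theta_v$. At depth $n$, this interval has length at least $\eta C^{-n}$ by (9).

*Step 2: a finite problem.* Fix $\epsilon>0$ and cut the subtree at depth $n$. Modify each leaf field $h$ periodically, as follows. Keep the convex function $h(b)+b^2$ on all intervals of length at least $\eta C^{-n}$ where $h''\le-s_0$. Between them, replace it by a maximum of finitely many supporting lines, including tangents at the endpoints.

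We choose the lines so that the new field $\tilde h$ satisfies $h-\epsilon2^{-n}\le\tilde h\le h$. It has finitely many kinks per period, and $-2\le\tilde h''\le-s_0$ between kinks. Recompute the other fields by (8). Lemma 4 still applies, and (9) and (10) hold at interior vertices. On $\mathcal E$, the maximizers for $a\in(a_0,a_0+\eta)$ are unchanged.

A *pattern* is a choice of one interval between kinks at each leaf. Extend the field beyond that interval by tangent parabolas of curvature $-2$. Each pattern then defines a strictly concave problem, whose value is $C^1$ in $(a,\omega)$. The true value is the locally finite maximum of these values. Maximizers never sit at kinks, so tied patterns have distinct maximizers.

Within a pattern, every hanging subtree has stiffness at least a constant $s_1>0$. Indeed, two stiffnesses $s_1\le c_*/2$ in parallel, in series with a bond, give at least $s_1$. The response to a change of $a$, or of one phase, therefore decays by a factor $\lambda<1$ at each step away from the source.

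Let $L(a,\omega)\le\pi$ be the distance from $a$ to the nearest parent angle at which patterns tie. On $\mathcal E$,
$$
\int_0^{2\pi}L\,da\ge\eta^2/4. \tag{11}
$$
Tied maximizers have different currents through $e_0$, so their values cross transversally in $a$. Thus $L$ is continuous, and it is locally Lipschitz where positive. There, implicit differentiation and (9) give, almost everywhere,
$$
|\partial_fL|=\frac{|\delta J_f|}{|\delta J_{e_0}|}\le C\,\frac{F(|D_{u(f)}|)}{F(|D_{v_0}|)}. \tag{12}
$$
Here $u(f)$ is the upper end of $f\ne e_0$. The difference $D$ is between the current pattern and a competitor, at the nearest tie.

*Step 3: flat edges force ties.* Let $[\hat h_f]$ be the mean of $|\hat h_f(b)-\hat h_f(b')|$ over two uniform angles. For free $f\ne e_0$, let $\chi_f$ be a $1/\epsilon$-Lipschitz cutoff, equal to 1 if $[\hat h_f]\le2\epsilon$ and to 0 if $[\hat h_f]\ge3\epsilon$. Put $\chi_f=0$ on the other edges. Note that $\chi_f$ depends neither on $a$ nor on $\omega_f$.

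If $\chi_f>0$, then $L$ vanishes somewhere in every interval of $\omega_f$ of length
$$w=C\epsilon^{1/3}.$$
To see this, take an interval on which $L>0$, so that the pattern is fixed. The field $\hat h_f$, as a function of $\theta_{u(f)}-\omega_f$, has curvature at most $-s_1$ on the range swept. That range thus has length $O(\epsilon^{1/3})$. The current varies by no more than this. By the stiffness of the sibling subtree, $\theta_{u(f)}$ also varies by $O(\epsilon^{1/3})$, and hence so does $\omega_f$.

*Step 4: weights.* Put $\kappa=n^{-3/4}$. Consider the random walk with jump rates $-U''(\varphi)$, evaluated at the maximizer. It is absorbed at $u_0$ and at the leaves, and each edge $f$ kills it at $u(f)$ at rate $\kappa\chi_f$. Let $\mathcal G$ be its Green function, and set
$$
P_f=\kappa\chi_f\,\mathcal G(v_0,u(f)).
$$
This is the probability of being killed by $f$, so $\sum_fP_f\le1$. We claim that
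$$
\sum_fP_f|\partial_fL|\le C,\qquad \sum_f|\partial_fP_f|\le C+C\epsilon^{-1}n^{-1/8}, \tag{13}
$$
and that, with probability tending to one as $n\to\infty$,
$$
\sum_fP_f\ge c. \tag{14}
$$
The constants do not depend on $\epsilon$ or $n$.

First vary only the jump rates, through $a$ or $\omega_f$, within a pattern. With $u=u(f)$,
$$
\partial\mathcal G(v_0,u)=-\sum_g(\partial c_g)\,\nabla_g\mathcal G(v_0,\cdot)\,\nabla_g\mathcal G(\cdot,u).
$$
Group the edges $g$ by their nearest vertex $z$ on the path from $v_0$ to $u$. On the part hanging from $z$, both Green functions are multiples of one hitting probability, whose Dirichlet energy is bounded. Along the path, neighboring values are comparable. Moreover,
$$\mathcal G(v_0,z)\mathcal G(z,u)=\mathcal G(z,z)\mathcal G(v_0,u)\le C\mathcal G(v_0,u).$$
The group at distance $d$ from the source thus contributes at most $C\lambda^d\mathcal G(v_0,u)$. Hence $|\partial\ln\mathcal G(v_0,u)|\le C$.

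Consequently $P_f$ changes by a bounded factor when $a$ moves to the nearest tie. There $F(|D|)$ is superharmonic by (10), so
$$\sum_fP_fF(|D_{u(f)}|)\le CF(|D_{v_0}|).$$
Together with (12), this proves the first bound in (13).

The jump rates contribute at most $C\sum_fP_f\le C$ to the second bound. It remains to differentiate the cutoffs $\chi_g$, for $g$ above $f$. Let $J_f(b)$ be the current in the configuration optimal below $g$ with parent angle $b$. Then
$$|\partial_f\chi_g|\le2\epsilon^{-1}\operatorname{Av}_b|J_f(b)-J_f|.$$
Sum (10) against the Green function below $g$. As $0\le F\le1$, we get
$$
\sum_{f\text{ below }g}\mathcal G(u(g),u(f))\,|J_f(b)-J_f|^2\le C.
$$
Killing probabilities sum to at most one, so Cauchy–Schwarz gives
$$\sum_{f\text{ below }g}\kappa\chi_f\,\mathcal G(u(g),u(f))\,|\partial_f\chi_g|\le C\epsilon^{-1}\sqrt\kappa .$$
By the resolvent identity, the cutoffs contribute at most
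$$C\epsilon^{-1}\kappa^{3/2}\sum_g\mathcal G(v_0,u(g)).$$
Each depth contributes at most $C$ to the last sum, because at most unit flux crosses it and every subtree has conductance bounded below. This proves (13).

For (14), use Lemma 6, (P1) and (P2), and take $\ell=\ell(\epsilon)$ large. Given the other side subtrees of a ray, each one lacks an edge with $\chi=1$ at depth $\ell$ with probability at most $10^{-4}$. By a union bound, with probability tending to one, every ray has at least $n/5$ vertices within distance $\ell$ of such an edge.

Without killing, the walk reaches the leaves with probability at least $c$. It must visit a whole ray to do so. Each visit near such an edge gives a chance at least $c_\epsilon\kappa$ of being killed within $\ell+1$ steps. The walk therefore arrives alive with probability at most $e^{-c'_\epsilon\kappa n}\to0$. This proves (14).

*Step 5: conclusion.* Let $\rho$ be the conditional density of $\omega_f$. By Step 3,
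$$
\int P_fL\rho\,d\omega_f\le w\int|\partial_f(P_fL\rho)|\,d\omega_f .
$$
Sum over $f$, and average over $a$ and the remaining variables. By (P2) and (13),
$$\mathbf E\Big[L\sum_fP_f\Big]\le C\epsilon^{1/3}\big(1+\epsilon^{-1}n^{-1/8}\big).$$
Letting $n\to\infty$, (11) and (14) give $\eta^2\,\mathbf P(\mathcal E)\le C\epsilon^{1/3}$. As $\epsilon$ is arbitrary, $\mathbf P(\mathcal E)=0$. ∎

## VI. Differences between replicas must die out

We return to positive temperature and write $D=\theta-\theta'$. A vertex is *flipped* if $\|D_v\|\ge c_1$. The constant $c_1\le1$ is chosen in Sec. VI B.

### A. The replicas are close

For $l\le j\le r$ we claim that
$$
\Lambda_j\|D_o\|^2\to0,\qquad
\Lambda_j\|D_o\|^2\le C\big(T+\Lambda_j(o\text{ flipped})\big). \tag{15}
$$

Take a limit of $\Lambda_j$, jointly with the fields. The three replicas are optimal for the same fields. Since $\theta_o$ maximizes $h_o$, it determines the whole configuration, as in Lemma 4. Two replicas therefore agree everywhere or nowhere, and three distinct replicas have the same cyclic order at all vertices.

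Inequality (2) passes to the limit and extends to bounded measurable functions. So the event $\theta_o\ne\theta'_o$ has probability 0 or 1. In the second case, each cyclic order has probability $1/2$ by exchangeability, which contradicts (2). This proves the first claim.

For the second, integration by parts in $\theta_o$ and $\theta'_o$ gives
$$\Lambda_j\Big[\sin D_o\sum_w\delta J_{ow}\Big]=2T\,\Lambda_j[\cos D_o].$$
By edge reversal, the left side equals $\frac32\Lambda_j[\delta J_e\nabla_e\sin D]$. If neither end of $e$ is flipped and both bond angles are at most $1.3$, the integrand is at least $c\|\nabla_eD\|^2$. By Lemma 1, $\Lambda_j\|\nabla_eD\|^2$ thus obeys the bound in (15).

Finally, $\Lambda_j[e^{iD_o}]\ge0$, because the replicas are conditionally independent with the same law. So $1-\Lambda_j[\cos D_o]\le\operatorname{Var}e^{iD_o}$, and (2) concludes the proof.

### B. Flips occur

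We next show that
$$
\Pi(o\text{ flipped})\ge c. \tag{16}
$$

In the limit, $h_v'(\theta_v)=U'(\varphi_e)$ and $h_v''\ge-2$. By (3), there is $c_0>0$ such that $\operatorname{osc}h_v>c_0$ with positive probability at every depth.

Take a path of length $2d$ through $o$, with ends $u,u'$ at depth $d$, and fix an edge $e$ on it. Let $\mathcal U$ be the event that

- $e$ is free;
- both end fields have oscillation larger than $c_0$;
- all side fields have oscillation less than $d^{-2}$.

By Lemma 6, (P1) and (P2), its probability is bounded below for small $T$. It does not involve the value of $\omega_e$.

Any change of the end angles can be spread along the path at a cost $O(1/d)$. Fix $d$ large. On $\mathcal U$, consider a replica that is not bad and whose bond angles in $B_s$ are at most $1.3$. It must keep $\theta_u$ at a distance $c_2>0$ from a minimum point of $h_u$, and likewise at $u'$. Take $c_1<c_2/2$.

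Choose smooth periodic functions $g,g_u,g_{u'}$ with uniformly bounded derivatives. We require $g'=1$ on $[-1.3,1.3]$. We require the other two derivatives to equal 1 outside the $c_2/2$-neighborhoods of the minimum points. Orient the path from $u$ to $u'$, and set
$$
\Phi=\sum_{f\in\text{path}}g(\varphi_f)-g_u(\theta_u)+g_{u'}(\theta_{u'}).
$$
Then $\langle\partial_e\Phi\rangle=-1+o(1)$. Integrating (5) over a period gives
$$\Pi[\mathbf 1_{\mathcal U}\,|\delta\Phi\,\delta J_e|]\ge c .$$

For two replicas as above with no flip on the path, $\delta\Phi$ telescopes to zero. In all cases $|\delta\Phi|\le C\sum_{\rm path}\|D_v\|$. Put $\pi_*=\Pi(o\text{ flipped})$. Lemma 1, (7), (15) and Cauchy–Schwarz give
$$c\le C\pi_*+o(1)(1+\pi_*)^{1/2},$$
which proves (16).

Since $r-l\le k$, some $j$ has $w_j\Lambda_j(o\text{ flipped})\ge c$. Write $\Lambda=\Lambda_j$ and $p=\Lambda(o\text{ flipped})$. Then
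$$
\Lambda\le Cp\,\Pi,\qquad cT\le p\to0,\qquad \Lambda\|D_o\|^2\le Cp. \tag{17}
$$

### C. Many flips have a quiet branch

Put $n=\lfloor\sqrt{\ln(1/p)}\rfloor$. Call a branch at a vertex *quiet* if, to depth $n$, it contains no flip and has $\sum\|D_v\|^2\le K$. For a large constant $K$, we claim that
$$
\Lambda(o\text{ is flipped and has a quiet branch})\ge p/4. \tag{18}
$$

Work on samples realizing $\Lambda$, with $N\to\infty$ at fixed $T$. Fix a large integer $m$ and take $K=2\pi^2m$. Put $m$ marks on each flipped vertex. Independently, put one more mark on each vertex $v$ with probability $\|D_v\|^2/\pi^2$. A branch that is not quiet receives at least $m$ marks with probability at least $0.99$.

Let $S$ be the set of flipped vertices whose $n$-neighborhood is a tree with at least $m$ marks in each branch. Join each vertex of $S$ to $m$ marks in each of its branches. The union of these paths has at most $CmnpN\le\sqrt p\,N$ vertices.

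By (G1), only $o(N)$ of its components contain cycles. Apply (G3) to those components. The union becomes a forest after deleting
$$b\le CmnpN/\ln(1/p)+o(N)$$
edges. Replace each deleted edge by two pendant edges, each ending in $m$ new marks.

Every vertex of $S$ has degree three in this forest. There are therefore at least $|S|$ disjoint branches, attached to vertices of $S$, that contain no vertex of $S$. Each has at least $m$ marks, and so does each vertex of $S$. Hence
$$2m|S|\le\#\{\text{original marks}\}+2mb .$$
By (17), the expected number of original marks is at most $(m+C)pN$. For large $m$ and small $T$, we get $\mathbb E|S|\le0.6\,pN$. A flip with no quiet branch belongs to $S$ with probability at least $0.97$. This proves (18).

### D. End of the proof

By Lemma 1, we may discard an event of probability $o(T)$. Throughout $B_n$, all bond angles are then at most $1.3$, and currents are conserved up to $T^{1/3}$.

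On a quiet branch of a flipped root, $D$ now has a real lift with $|D_o|\ge c_1$. It is harmonic, up to errors $2T^{1/3}$, for conductances in $[c_*,1]$.

The exactly harmonic function with the same root value and zero values at depth $n$ has gradient at least $C^{-\ell}$ on every edge of depth $\ell$. The actual values at depth $n$ have $\ell^2$ norm at most $\sqrt K$. Hitting probabilities decay exponentially with distance and sum to at most one, so these values contribute at most $Ce^{-c(n-\ell)}$. The errors contribute at most $C2^nT^{1/3}$. Therefore
$$
|\delta J_e|\ge C^{-\ell}\quad\text{on every edge of depth }\ell\le cn. \tag{19}
$$

Let $\ell$ be the depth of the first free edge in the branch. The probability that $\ell>cn$ is doubly exponentially small in $n$, hence $o(p)$. By (6), (17) and (19), a given $\ell\le cn$ contributes at most
$$p\,C^\ell(1-\Delta)^{2^{\ell-1}-1}$$
to the probability in (18). This bound is summable in $\ell$.

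There is consequently a fixed edge $e=(u,v)$ for which the following event has $\Lambda$-probability at least $cp$:

- $e$ is free and $|\delta J_e|\ge c$;
- $\sum\|D_w\|^2\le K$ over the vertices below $e$, down to depth $n$.

Restrict $\Lambda/p$ to this event and take a weak limit, jointly with the fields. The limit has positive mass. By (6) and (17), its marginal on the data hanging from $v$ is at most $C$ times the marginal of $\mathbf P$. By (7), both limiting replicas are optimal below $e$.

Their currents on $e$ differ, so $\theta_v\ne\theta'_v$. Yet their difference is square summable below $v$. This contradicts Proposition 7, applied to an edge from $v$ to one of its children. The theorem is proved. ∎

## VII. Conclusions

For the XY gauge glass on random cubic graphs, any positive amount of disorder rules out every fixed number of RSB steps at low enough temperature. This supports the expectation of full RSB in Ref. [2], and extends the evidence for it to the almost pure ferromagnet. The continuous nature of the spins enters through the nearly flat fields of Lemma 6 and the spin waves that carry their effect to the root.

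The result has definite limits. The threshold $T_0$ is not explicit and depends on $k$. We exclude finite-step solutions through their local statistics, and do not bound the error in their free energy. We do not prove that a Mézard–Parisi description with more steps holds. Higher degrees would need a substitute for Lemma 1, and bimodal couplings would need one for the continuously varying phases.

## Appendix: Properties of random samples

For (G3), work in the configuration model. For $0<t\le1/2$, the expected number of sets of $s\le\alpha N$ vertices spanning at least $(1+t)s$ edges is at most $[C(s/N)^t]^s$. Take $t=C'/\ln(1/\alpha)$ with $C'$ large. The sum over $s$ then tends to zero. The same holds after conditioning on simplicity.

For (G4), fix the graph and take $m$ independent copies of the disorder, with $(1-\Delta)^m<0.01$. With high probability, their sum is uniform on at least $1.4N$ edges.

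Suppose that each copy admits a configuration with $\sum_e\|\varphi_e\|\le\zeta N/(10m)$. Add these configurations and round the angles to a grid of mesh $\zeta$. For the summed disorder, all but $N/10$ edges then have $\|\varphi_e\|\le2\zeta$.

By a union bound, this has probability at most $C^N\zeta^{-N}\zeta^{1.3N}+o(1)$, which tends to zero for small $\zeta$. The $m$th power of the probability for a single copy therefore tends to zero, which proves (G4).
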